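\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Vs}{\mathsf{V}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\weak}{\rightsquigarrow}

\title{Universal limit laws for monotone rearrangements\\ of linear estimators on flat regions}
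\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Where the target of an estimator is flat, the monotone rearrangement sorts pure noise. Dette, Kroll and Volgushev showed for histograms and checkerboard copulas that the result fluctuates at the parametric rate around a deterministic curve. We prove such a functional central limit theorem, on compact ranges of quantiles inside a flat region, for general estimators that are sums of $n$ independent terms on an arbitrary domain. We assume that linear functionals have parametric variance, that the pointwise variances have a common order $N/n$ with $N\to\infty$, and that the weights and fourth moments are suitably bounded. No locality, smoothness or stationarity is needed. The theorem holds for $N=o(\sqrt n)$, which is sharp in this generality, and for $N\le n/(\log n)^{70}$ in regression with errors satisfying Cram\'er's condition. The Gaussian limit depends only on the first two moments of the estimator, even when the centering depends on higher ones and no sufficiently accurate Gaussian coupling exists. For $N=o(\sqrt n)$ and smoothers with equal row norms, such as nearest neighbours, we also find the limit in $L^1$ of rearranged copula estimators with multivariate predictors under independence, and the null distribution of the rearranged Spearman's $\rho$.
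\end{abstract}

\section{Introduction}

An estimator can be made monotone by sorting its values. A main attraction of this device is that it can follow any preliminary estimator, and it has been combined with kernel, local polynomial, spline and series methods \citep{F97,DNP06,CFG09}. It also underlies the rearranged dependence measures of \citet{SDS24}, for which \citet{AW26} give rates of convergence. The limit theory of \citet{AF19} excludes flat parts of the target. Yet flatness is what the usual null hypotheses assert: no trend, uniformity, independence.

The first limit theorems for rearranged smoothers in this situation are due to \citet{DKV26}. For a histogram with $N=o(\sqrt n/\log n)$ cells and uniform data, they show that the rearranged estimator follows the curve $1+\sqrt{N/n}\,\Phi^{-1}(1-u)$, with Gaussian fluctuations of order $n^{-1/2}$. They obtain an analogue for bivariate copulas when $N(\log n)^{3/2}=o(n^{1/4})$, and they expect similar behaviour of kernel estimators. Their proofs couple the estimator with a Gaussian process and then use that, up to a common shift, disjoint cells carry independent variables. Neither step is available for a general estimator. All its values may be dependent, and a coupling of the required accuracy need not exist.

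In this paper we show that neither step is needed. The parametric rate comes from one property that the usual smoothers share: each integral $\int h\hat f_n$ has variance $O(\|h\|^2/n)$. Theorem~\ref{thm:main} assumes this property, pointwise variances of order $N/n$ with $N\to\infty$, and bounds on the independent summands. It gives a functional central limit theorem inside every flat or nearly flat region, for $N=o(\sqrt n)$. For regression errors satisfying Cram\'er's condition it holds up to $N=n/(\log n)^{70}$, with the exact mean distribution supplying the centering. The limit is always the one computed for Gaussian data. It does depend on the smoother. When the variance is constant, this dependence is through a sequence of numbers $a_k$, and the histogram has the largest limiting covariance among projection density estimators (Corollary~\ref{cor:main} and Example~\ref{ex:dens}).

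We then turn to rearranged copulas under independence. Theorem~\ref{thm:cop} allows predictors in any space, $N=o(\sqrt n)$, and any smoother matrix with equal row norms that satisfies the corresponding bounds. Convergence is in $L^1$, which is enough for the rearranged Spearman's $\rho$. For every projection smoother in this class the asymptotic variance lies between $0.312$ and $0.322$.

Several lines of work are related. Root-$n$ limits for $L^1$-norms of kernel estimators were obtained through Poissonization and local dependence by \citet{GMZ03}. Empirical processes of dependent Gaussian variables have been studied under stationarity by \citet{DT89} and \citet{CM96}, and without it, under a vanishing second order condition, by \citet{DR16}. The Hermite form of our covariance is familiar from \citet{BM83}. Gaussian centering curves appear for rearranged random walks in \citet{DV98}. For series estimators the centering is a relative of the theorem of \citet{S78} on typical projections; see \citet{BCG20} and \citet{K26} for rates with uniformly distributed directions. In our problem the variables are neither Gaussian nor locally dependent.

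The proof splits the indicator of a half-line into frequencies, as is done for linear eigenvalue statistics by \citet{SW13}. For frequencies below $\log N$ we adapt the resampling and second order Poincar\'e arguments of \citet{C08,C09}. For higher frequencies we use a direct fourth moment bound, in which four points contribute only if each is strongly correlated with one of the others.

Section~\ref{sec:rear} collects facts on rearrangements. Sections~\ref{sec:lin} and~\ref{sec:cop} state the results for linear estimators and for copulas. The two theorems are proved in Section~\ref{sec:proof}, using four lemmas from the Appendix.

\section{Monotone rearrangements}\label{sec:rear}

Let $(\Xc,\mu)$ be a probability space such that $L^2(\mu)$ is separable. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for its norm and inner product. The decreasing rearrangement of a measurable $f:\Xc\to\R$ is
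\[
\Rc f(u)=\inf\{t:\mu(f>t)\le u\},\qquad 0<u<1,
\]
that is, the $(1-u)$-quantile of $f$ under $\mu$. The operator $\Rc$ is a contraction in the supremum norm. For $f\in L^2(\mu)$ and $0<t<1$ we have the classical identities
\begin{align}
\int_0^t\Rc f(u)\dd u&=\max\Big\{\langle f,h\rangle:0\le h\le1,\ \int h\dd\mu=t\Big\}
=\min_{a\in\R}\Big\{ta+\int(f-a)_+\dd\mu\Big\},\label{eq:var}\\
\int_0^1\!\!\int_0^t\Rc f(u)\dd u\dd t&=\frac12\int f\dd\mu+\frac14\iint|f(x)-f(y)|\dd\mu(x)\dd\mu(y).\label{eq:gini}
\end{align}
The minimum in \eqref{eq:var} is attained at $a=\Rc f(t)$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, let $z_u=\Phi^{-1}(1-u)$, and let $\He_k$ be the monic Hermite polynomials. For jointly normal standard variables $\zeta,\zeta'$ with correlation $\gamma$, Mehler's formula reads
\begin{equation}\label{eq:mehler}
\Cov\big(g(\zeta),h(\zeta')\big)=\sum_{k\ge1}\frac{\gamma^k}{k!}\,\E[g(\zeta)\He_k(\zeta)]\,\E[h(\zeta)\He_k(\zeta)].
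\end{equation}

\section{Rearranged linear estimators}\label{sec:lin}

We consider estimators of the form
\[
\hat f_n(x)=f_n(x)+\frac1n\sum_{i=1}^n\eps_iw_i(x),\qquad x\in\Xc .
\]
Here $f_n$ is deterministic, the $w_i$ are jointly measurable random functions, and the $\eps_i$ are real random variables. We assume that $\eps_1,w_1,\dots,\eps_n,w_n$ are independent, that $\E[\eps_iw_i(x)]=0$ and that $\E\eps_i^2=1$. All objects, including $(\Xc,\mu)$, may depend on $n$. In density estimation $\eps_i=1$ and $w_i$ is the centered contribution of the $i$th observation. In regression the $\eps_i$ are the errors, and the $w_i$ are deterministic once we condition on the design.

We require that, for a constant $K\ge1$ and numbers $N=N_n\to\infty$,
\begin{itemize}
\item[(A1)] $\E\langle\hat f_n-f_n,h\rangle^2\le K\|h\|^2/n$ for all $h\in L^2(\mu)$;
\item[(A2)] $K^{-1}N/n\le\Var\hat f_n(x)\le KN/n$ for all $x$;
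\item[(A3)] $\sup_x|w_i(x)|\le KN$, $\|w_i\|^2\le KN$ and $\E\eps_i^4\le K$ for all $i$.
\end{itemize}
Thus $N$ plays the role of the number of cells or basis functions.

Let $G_n$ be a Gaussian process with the mean and covariance of $\hat f_n$, and put
\begin{align*}
\bar F_n(t)&=\int\P(\hat f_n(x)\le t)\dd\mu(x), & q_n(u)&=\bar F_n^{-1}(1-u),\\
H_n(t)&=\int\P(G_n(x)\le t)\dd\mu(x), & \tilde q_n(u)&=H_n^{-1}(1-u).
\end{align*}
We call the target \emph{flat on} a compact interval $J\subset(0,1)$ if, for large $n$,
\begin{equation}\tag{F}
\inf_{u\in J}H_n'(\tilde q_n(u))\ge K^{-1}\sqrt{n/N}.
\end{equation}
If $f_n$ is within $O(\sqrt{N/n})$ of a constant, then (A2) implies (F) for every $J$, after enlarging $K$.

Condition (F) also covers a flat piece of a non-constant target $f$. Suppose that $\mu$ is fixed, $N/n\to0$, $f_n\to f$ in measure, and $\sqrt{n/N}(f_n-c)\to0$ in measure on $\{f=c\}$. Then $\tilde q_n=c+O(\sqrt{N/n})$ on every compact $J\subset(\mu(f>c),\mu(f\ge c))$, and the contribution of $\{f=c\}$ to $H_n'$ gives (F). The set $\{f=c\}$ needs no regularity.

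Finally, define
\[
\Sigma_n(u,u')=\frac{n\iint\Cov\big(\one\{G_n(x)\le\tilde q_n(u)\},\one\{G_n(y)\le\tilde q_n(u')\}\big)\dd\mu(x)\dd\mu(y)}{H_n'(\tilde q_n(u))\,H_n'(\tilde q_n(u'))}.
\]
This function depends only on the mean and covariance of $\hat f_n$.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}, \textup{(F)}, $N\to\infty$, and one of the following conditions:
\begin{itemize}
\item[\textup{(a)}] $N=o(\sqrt n)$;
\item[\textup{(b)}] $N\le n/(\log n)^{70}$, the $w_i$ are deterministic, and the $\eps_i$ have a common law, not depending on $n$, with $\limsup_{|t|\to\infty}|\E e^{\ii t\eps_1}|<1$.
\end{itemize}
Then every subsequence has a further subsequence along which $\Sigma_n$ converges pointwise on $J^2$. Along any subsequence with $\Sigma_n\to\Sigma$,
\[
\big\{\sqrt n\big(\Rc\hat f_n(u)-q_n(u)\big)\big\}_{u\in J}\weak\G\qquad\text{in }\ell^\infty(J),
\]
where $\G$ is a centered Gaussian process with continuous paths and covariance $\Sigma$. Under \textup{(a)}, $q_n$ may be replaced by $\tilde q_n$.
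\end{theorem}

Three examples explain the conditions on $N$. First, a histogram with $N$ cells takes values in $(N/n)\mathbb Z$. Hence $\sqrt n\,\Rc\hat f_n(u)$ lies on a lattice of span $N/\sqrt n$, and it cannot have a non-degenerate normal limit unless (a) holds.

Second, take block averages of $m=n/N\to\infty$ centered standard exponential errors. The median of a Gamma variable with shape $m$ is $m-1/3+o(1)$, so that $q_n(1/2)-\tilde q_n(1/2)\sim-N/(3n)$. The Gaussian centering is therefore wrong beyond (a). Under (b) the theorem applies to both $\hat f_n$ and $G_n$. Since $\Rc$ is a contraction, it follows that for $N\ge\sqrt n$ no coupling achieves $\|\hat f_n-G_n\|_\infty=o_\P(n^{-1/2})$. The two fluctuation limits agree nonetheless.

Third, for blocks of size one we have $N=n$ and obtain the sample quantile process, whose limit depends on the error density. So the bound in (b) cannot be replaced by $N\le n$. We have not tried to optimize the power of the logarithm.

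For a constant target, $H_n$ is a scale mixture of normal laws. When the variance is constant too, both the centering and the limit become explicit. The next result also covers local alternatives. Let $\gamma_n(x,y)$ be the correlation of $\hat f_n(x)$ and $\hat f_n(y)$, and set
\begin{equation}\label{eq:ak}
a_{k,n}=N\iint\gamma_n(x,y)^k\dd\mu(x)\dd\mu(y).
\end{equation}

\begin{corollary}\label{cor:main}
Assume \textup{(A1)}, \textup{(A3)}, $\Var\hat f_n(x)=N/n$ for all $x$, and $1\ll N=o(\sqrt n)$. Let $f_n=c+N^{1/4}n^{-1/2}h_n$, where the $h_n$ are uniformly bounded, $\int h_n\dd\mu=0$ and $\|h_n\|\to\Delta\ge0$. Then $0\le a_{k,n}\le K$, with the constant of \textup{(A1)}. If $a_{k,n}\to a_k$ for every $k$, then for every compact interval $J\subset(0,1)$
\[
\sqrt n\Big(\Rc\hat f_n(u)-c-\sqrt{\frac Nn}\,z_u\Big)\weak\frac{\Delta^2}2z_u+\sum_{k\ge1}\sqrt{\frac{a_k}{k!}}\,\He_{k-1}(z_u)\,\zeta_k\qquad\text{in }\ell^\infty(J),
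\]
where $\zeta_1,\zeta_2,\dots$ are independent standard normal variables.
\end{corollary}

\begin{proof}
The bounds on $a_{k,n}$ follow from Lemma~\ref{lem:gauss}. Taylor's formula gives
\[
\int\Phi(t-N^{-1/4}h_n)\dd\mu=\Phi(t)-\tfrac12t\varphi(t)\|h_n\|^2N^{-1/2}+O(N^{-3/4}).
\]
Hence $\tilde q_n(u)=c+\sqrt{N/n}\,z_u+\Delta^2z_u/(2\sqrt n)+o(n^{-1/2})$ uniformly on $J$.

For $h_n=0$, formula \eqref{eq:mehler} and $\E[\one\{\zeta\le z\}\He_k(\zeta)]=-\varphi(z)\He_{k-1}(z)$ yield
\[
\Sigma_n(u,u')=\sum_{k\ge1}\frac{a_{k,n}}{k!}\He_{k-1}(z_u)\He_{k-1}(z_{u'}).
\]
We may pass to the limit because $\sum_k\He_{k-1}(z)^2/k!<\infty$. A general $h_n$ moves the standardized thresholds by $O(N^{-1/4})$, which changes $\Sigma_n$ by $o(1)$ by Lemma~\ref{lem:gauss}. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{example}[Density estimators]\label{ex:dens}
Let $X_1,\dots,X_n$ be i.i.d.\ with law $\mu$, and let $1,\phi_1,\dots,\phi_N$ be any orthonormal system in $L^2(\mu)$. The projection estimator
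\[
\hat f_n(x)=1+\frac1n\sum_{i=1}^n\sum_{j=1}^N\phi_j(X_i)\phi_j(x)
\]
satisfies (A1) with constant $1$ by Bessel's inequality. It satisfies (A2) and (A3) as soon as $\sum_j\phi_j(x)^2\asymp N$ uniformly in $x$. If $\sum_j\phi_j^2=N$, then $a_1=0$, $a_2=1$ and $0\le a_k\le1$.

The histogram has $a_k=1$ for all $k\ge2$. This is the case treated by \citet{DKV26}, and it gives the largest possible covariance. The trigonometric system has $a_k=\int_\R(\sin(\pi s)/(\pi s))^k\dd s$ for $k\ge2$. The Rademacher system has $a_k=0$ for $k\ge3$, so its limit is the rank one process $z_u\zeta_2/\sqrt2$.

For a kernel estimator on the $d$-dimensional torus, with bandwidth $b$ and a bounded, even, compactly supported kernel $\mathcal K$, we have $N=b^{-d}\int\mathcal K^2-1$, $a_1=0$ and
\[
a_k=\Big(\int\mathcal K^2\Big)^{1-k}\int(\mathcal K*\mathcal K)^k,\qquad k\ge2 .
\]
In every dimension the bandwidth conditions are $b\to0$ and $nb^{2d}\to\infty$.
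\end{example}

\begin{example}[Regression]\label{ex:reg}
Let the fitted values at $n$ design points be $W\mathbf Y$, where $W$ is a deterministic matrix and the responses $\mathbf Y$ have i.i.d.\ standardized errors with a finite fourth moment. Let $\mu$ be uniform on the design points. Up to the value of $K$, conditions (A1)--(A3) say that
\begin{equation}\label{eq:matrix}
\|W\|_\op\le K,\qquad\frac N{Kn}\le\sum_iW_{ji}^2\le\frac{KN}n,\qquad|W_{ji}|\le\frac{KN}n,\qquad\sum_jW_{ji}^2\le\frac{KN}n .
\end{equation}
For least squares with $N$ regressors of any kind, this only asks that all leverages be of order $N/n$.
\end{example}

\section{Rearranged copulas and dependence measures with general predictors}\label{sec:cop}

Let $(X_i,Y_i)$ be i.i.d., where $X_i$ takes values in any space and $Y_i$ has a continuous distribution function $F_Y$. Put $V_i=F_Y(Y_i)$ and $p(x,v)=\P(V_1\le v\mid X_1=x)$. Following \citet[Section 2.4]{SDS24}, the rearranged copula is $C^\uparrow(t,v)=\int_0^t\Rc[p(\cdot,v)](u)\dd u$, where we rearrange with respect to the law of $X_1$.

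Let $W$ be an $n\times n$ smoother matrix that is computed from $X_1,\dots,X_n$ and has row sums one. Let $\mathrm{rk}_i$ be the rank of $Y_i$, and let $\mu$ be uniform on $\{1,\dots,n\}$. We estimate $C^\uparrow$ by
\[
\hat C^\uparrow(t,v)=\int_0^t\Rc[\hat p(\cdot,v)](u)\dd u,\qquad\hat p(j,v)=\sum_iW_{ji}\one\{\mathrm{rk}_i\le nv\}.
\]

\subsection{Weak convergence under independence}

We condition on the predictors and treat $W$ as deterministic. Put $A_{ji}=W_{ji}-1/n$. We assume that
\begin{equation}\label{eq:A}
A\text{ satisfies \eqref{eq:matrix}},\qquad\sum_iA_{ji}^2=\frac Nn\quad\text{for all }j,
\end{equation}
and we define $a_{k,n}$ by \eqref{eq:ak} with $\gamma_n=(n/N)AA^\top$.

Condition \eqref{eq:A} holds for averages over any partition into $N+1$ groups of equal size, which includes the checkerboard. It also holds, with $N=n/m-1$, for $m$ nearest neighbours in $\R^d$ when $d$ is fixed and there are no distance ties. In that case the column sums of $W$ are bounded in terms of $d$ \citep{St77}, and hence so is $\|W\|_\op$.

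Let $c_1(t)=t$ and $c_k(t)=\varphi(z_t)\He_{k-2}(z_t)$ for $k\ge2$, and define
\[
s(v)=\sqrt{v(1-v)},\qquad r(v,v')=\frac{v\wedge v'-vv'}{s(v)s(v')},\qquad T_n(t,v)=tv+\sqrt{\frac Nn}\,s(v)\varphi(z_t).
\]

\begin{theorem}\label{thm:cop}
Let $X_1$ and $Y_1$ be independent. Assume \eqref{eq:A}, $1\ll N=o(\sqrt n)$, and $a_{k,n}\to a_k$ for every $k$. Then $\sqrt n(\hat C^\uparrow-T_n)$ converges weakly in $L^1((0,1)^2)$, and in finite-dimensional distributions, to a centered Gaussian process $\mathbb L$ with
\[
\Cov\big(\mathbb L(t,v),\mathbb L(t',v')\big)=s(v)s(v')\sum_{k\ge1}\frac{a_k}{k!}\,c_k(t)c_k(t')\,r(v,v')^k .
\]
\end{theorem}

The $a_{k,n}$ are bounded, so they always converge along subsequences. For the checkerboard and their smaller range of $N$, \citet{DKV26} prove convergence in the supremum norm. We do not claim this stronger form here.

\subsection{The rearranged Spearman's $\rho$}

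Let $\hat R_\rho=12\iint\hat C^\uparrow-3$ and $b_k=\iint s(v)s(v')r(v,v')^k\dd v\dd v'$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:cop},
\[
\sqrt n\Big(\hat R_\rho-\frac{3\sqrt\pi}4\sqrt{\frac Nn}\Big)\weak\mathcal N(0,\sigma^2),\qquad
\sigma^2=3a_1+\frac{36}\pi\sum_{j\ge0}\frac{((2j-1)!!)^2}{4^j(2j+2)!}\,a_{2j+2}b_{2j+2}.
\]
If $W$ is an orthogonal projection, then $0.312\le\sigma^2\le0.322$.
\end{corollary}

\begin{proof}
Integration is continuous on $L^1$, so Theorem~\ref{thm:cop} applies. We have $\int_0^1s=\pi/8$, $b_1=1/12$ and $\int_0^1c_1=1/2$. For $k\ge2$, the integral $\int_0^1c_k=\int_\R\varphi^2\He_{k-2}$ vanishes if $k$ is odd and equals $(-1/2)^j(2j-1)!!/(2\sqrt\pi)$ if $k=2j+2$. This gives the centering and the variance.

For a projection, $a_1=0$, $a_2=1$ and $0\le a_kb_k\le b_2$ for $k\ge2$. The substitution $v=\sin^2\alpha$, $v'=\sin^2\beta$ shows that
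\[
b_2=8\int_0^{\pi/2}\!\!\int_0^\beta\sin^4\alpha\,\cos^4\beta\dd\alpha\dd\beta=\frac{9\pi^2}{64}-\frac43 .
\]
The coefficients in the series start with $1/2$ and $1/96$, and consecutive ratios are at most $1/4$. Therefore $18b_2/\pi\le\sigma^2\le(37/36)\,18b_2/\pi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:cop}}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Throughout, $n$ is large and $c,C$ are positive constants that do not depend on $n$. We measure everything in units of $\delta=\sqrt{N/n}$. Write
\[
\hat f_n(x)/\delta=m_x+Z_x,\qquad m=f_n/\delta,\qquad Z=\sum_i\xi_i,\qquad\xi_i=\eps_ie_i,\qquad e_i=w_i/\sqrt{nN}.
\]
Let $\Gamma(x,y)=\E Z_xZ_y$, and denote the corresponding operator on $L^2(\mu)$ by $\Gamma$ as well. Conditions (A1)--(A3) become
\begin{equation}\label{eq:norm}
\|\Gamma\|_\op\le K/N,\qquad K^{-1}\le\Gamma(x,x)\le K,\qquad|e_i(x)|\le K\delta,\qquad\|e_i\|^2\le K/n .
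\end{equation}
Since $\langle\Gamma(x,\cdot),h\rangle=\E[Z_x\langle Z,h\rangle]$, and since $\eps_i$ is independent of $e_i$, they imply
\begin{equation}\label{eq:row}
\|\Gamma(x,\cdot)\|\le K/\sqrt N,\qquad\sum_i\E|\xi_i(x)|^3\le C\delta\qquad\text{for all }x.
\end{equation}
Let $\tilde Z$ be centered Gaussian with covariance $\Gamma$. For a measurable family $g=(g_x)$ of functions on $\R$ set
\[
\Vs(g)=N\iint\Cov\big(g_x(\tilde Z_x),g_y(\tilde Z_y)\big)\dd\mu(x)\dd\mu(y).
\]
Put $F(t)=\mu(m+Z\le t)$, $\bar F=\E F$ and $H(t)=H_n(\delta t)$.

\paragraph{Step 1: smoothing.}
Fix an even Schwartz function $\kappa$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\kappa_\omega(z)=\omega\kappa(\omega z)$ and $\chi(z)=\int_{-\infty}^z\kappa$, and define
\[
F^\omega(t)=(F*\kappa_\omega)(t)=\int\chi\big(\omega(t-m_x-Z_x)\big)\dd\mu(x).
\]
Let $\omega_0$ be the power of two in $[\log N,2\log N)$. Lemma~\ref{lem:high} shows that
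\begin{equation}\label{eq:high}
\E\|F-F^{\omega_0}\|_\infty=o(N^{-1/2}).
\end{equation}
So $\sqrt N(F-\bar F)$ is uniformly within $o_\P(1)$ of the continuous process $U=\sqrt N(F^{\omega_0}-\E F^{\omega_0})$.

\paragraph{Step 2: equicontinuity.}
Let $\ell=|t-t'|\le1$. The increment $S=U(t)-U(t')$ is the statistic of Lemma~\ref{lem:smooth} for
\[
g_x(z)=\chi(\omega_0(t-m_x-z))-\chi(\omega_0(t'-m_x-z)),
\]
and we may take $M=C\omega_0^5$ there. Under either (a) or (b), the error term of that lemma satisfies
\begin{equation}\label{eq:err}
M^3(N^{-1/2}+\delta)\le\omega_0^{-18}.
\end{equation}
Up to sign, $g_x$ is the convolution of $\kappa_{\omega_0}$ with the indicator of an interval of length $\ell$. Thus $\int g_x^2\dd z\le C\ell$, and Lemma~\ref{lem:gauss} gives $\Vs(g)\le C\ell$.

Apply \eqref{eq:stein} with $\Psi(z)=z$ and with a multiple of $\Psi(z)=z^3/(1+z^2)$, whose derivative is at most $3z^2$. We obtain
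\[
\E\frac{S^4}{1+S^2}\le3\Vs(g)\E S^2+C\omega_0^{-18}\le C(\ell^2+\omega_0^{-18}).
\]
If $\ell\ge\omega_0^{-12}$, this is at most $C\ell^{3/2}$. If $\ell<\omega_0^{-12}$, then \eqref{eq:varS} gives $\E S^2\le C\omega_0^6\ell^2\le C\ell^{3/2}$. In both cases
\[
\P\big(|U(t)-U(t')|>a\big)\le Ca^{-4}|t-t'|^{3/2},\qquad0<a\le1 .
\]
On an interval of bounded length, the probability that some dyadic increment of some level $j\ge j_0$ exceeds $2^{-j/10}$ is therefore at most $C\sum_{j\ge j_0}2^{-j/10}$. By dyadic chaining, $U$ is asymptotically uniformly equicontinuous in probability on every sequence of intervals of bounded length.

\paragraph{Step 3: finite-dimensional distributions.}
Consider a finite combination $S=\sum_j\lambda_jU(t_j)$, where the $t_j$ and the bounded coefficients $\lambda_j$ may depend on $n$. It is the statistic of Lemma~\ref{lem:smooth} for a family $g$ that again satisfies \eqref{eq:err}.

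Let $\phi$ be the characteristic function of $S$. Applying \eqref{eq:stein} to sines and cosines gives $\phi'(\tau)=-\tau\Vs(g)\phi(\tau)+o(1)$, locally uniformly in $\tau$. Since $\Vs(g)$ is bounded, it follows that
\begin{equation}\label{eq:cf}
\phi(\tau)=\exp(-\tau^2\Vs(g)/2)+o(1).
\end{equation}
Let $g^\circ_x(z)=\sum_j\lambda_j\one\{m_x+z\le t_j\}$. Then $\int(g_x-g_x^\circ)^2\dd z\le C/\omega_0$, so $\Vs(g)=\Vs(g^\circ)+o(1)$ by Lemma~\ref{lem:gauss}. Together with Step 2, this also shows that $\sup|U|=O_\P(1)$ on intervals of bounded length.

\paragraph{Step 4: inversion.}
Let $\hat t_u$, $t_u$ and $\tilde t_u$ be the $(1-u)$-quantiles of $F$, $\bar F$ and $H$. They equal $\Rc\hat f_n(u)/\delta$, $q_n(u)/\delta$ and $\tilde q_n(u)/\delta$, respectively.

By (F), we have $H'(\tilde t_u)\ge1/K$ on $J$, so $u\mapsto\tilde t_u$ is $K$-Lipschitz there. By \eqref{eq:norm}, $H'$ and $H''$ are bounded. Hence $H'\ge1/(2K)$ on a $c$-neighbourhood $I$ of $\{\tilde t_u:u\in J\}$, and $I$ has bounded length. The Berry--Esseen theorem and \eqref{eq:row} give $\|\bar F-H\|_\infty\le C\delta$, and Steps 1--3 give $\sup_I|F-\bar F|=O_\P(N^{-1/2})$. Consequently
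\begin{equation}\label{eq:quant}
\sup_J|t_u-\tilde t_u|\le C\delta,\qquad\sup_J|\hat t_u-\tilde t_u|=o_\P(1).
\end{equation}

Lindeberg's replacement argument and \eqref{eq:row} give $|\E e^{\ii\tau Z_x}-\E e^{\ii\tau\tilde Z_x}|\le C\delta|\tau|^3$. By Fourier inversion,
\[
\|(\E F^{\omega_0})'-H'\|_\infty\le C\delta\omega_0^4+Ce^{-c\omega_0^2}\to0 .
\]
Combining this with \eqref{eq:high} and \eqref{eq:quant}, we get, uniformly on $J$,
\[
\bar F(\hat t_u)-\bar F(t_u)=\big(H'(\tilde t_u)+o_\P(1)\big)(\hat t_u-t_u)+o(N^{-1/2}).
\]
By \eqref{eq:high}, the largest jumps of $F$ and $\bar F$ are $o_\P(N^{-1/2})$. Hence $F(\hat t_u)$ and $\bar F(t_u)$ both equal $1-u+o_\P(N^{-1/2})$. The left-hand side above is therefore $-(F-\bar F)(\hat t_u)+o_\P(N^{-1/2})$. Steps 1 and 2 now yield
\[
\sqrt n\big(\Rc\hat f_n(u)-q_n(u)\big)=\sqrt N(\hat t_u-t_u)=-\frac{U(\tilde t_u)}{H'(\tilde t_u)}+o_\P(1)
\]
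uniformly on $J$.

The leading term is asymptotically equicontinuous by Step 2. By Step 3, its finite-dimensional distributions are asymptotically centered normal with covariance $\Sigma_n$. The functions $\Sigma_n$ are bounded and equicontinuous by Lemma~\ref{lem:gauss}, so the Arzel\`a--Ascoli theorem provides convergent subsequences. This proves the weak convergence.

Finally, \eqref{eq:quant} gives $\sqrt n\,|q_n-\tilde q_n|\le CN/\sqrt n$, which tends to zero under (a).\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:cop}}

We use the $L^1$ Berry--Esseen theorem in the following form \citep[Chapter 4]{CGS11}. If $S$ is a sum of independent centered variables bounded by $b$, and $\tilde S$ is centered normal with the same variance, then
\begin{equation}\label{eq:W1}
|\E g(S)-\E g(\tilde S)|\le Cb\qquad\text{for all $1$-Lipschitz }g.
\end{equation}

\paragraph{Step 1: removing the ranks.}
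As in \citet{H61}, we compare $\hat p$ with
\[
p^*(j,v)=v+\sum_iA_{ji}(\one\{V_i\le v\}-v)=:v+\delta s(v)Z_j^v .
\]
Let $C^*(t,v)=\int_0^t\Rc[p^*(\cdot,v)]$. The variables $d_i=\one\{\mathrm{rk}_i\le nv\}-\one\{V_i\le v\}$ are exchangeable, and $\sum_id_i^2=\big|\lfloor nv\rfloor-\#\{i:V_i\le v\}\big|$. Hence $\E d_1^2\le2n^{-1/2}$. Since the rows of $A$ sum to zero,
\[
\E\Big(\sum_iA_{ji}d_i\Big)^2=\frac Nn\big(\E d_1^2-\E d_1d_2\big)\le4Nn^{-3/2}=o(1/n).
\]
Moreover, $\hat p(j,v)-p^*(j,v)=\sum_iA_{ji}d_i+O(1/n)$. By \eqref{eq:var} we get $\sup_{t,v}\E|\hat C^\uparrow-C^*|=o(n^{-1/2})$. It suffices to study $L_n=\sqrt n(C^*-T_n)$.

\paragraph{Step 2: finite-dimensional distributions.}
Fix $t,v\in(0,1)$. The estimator $\delta Z^v$ satisfies the assumptions of Theorem~\ref{thm:main}(a), with constants depending on $v$. Let $F$ be the distribution function of $Z^v$ under $\mu$.

The convex function $a\mapsto ta+\int(Z^v-a)_+\dd\mu$ has the subgradient $F(z_t)-(1-t)$ at $z_t$. Its value there thus exceeds its minimum by at most
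\[
|F(z_t)-(1-t)|\,|\Rc Z^v(t)-z_t|=O_\P(1/N).
\]
By \eqref{eq:W1}, $tz_t+\E(Z_j^v-z_t)_+=\varphi(z_t)+O(\delta)$, and $\sqrt N\delta\to0$. So \eqref{eq:var} gives
\begin{equation}\label{eq:lin}
L_n(t,v)=s(v)\sqrt N\int\big((Z^v-z_t)_+-\E(Z^v-z_t)_+\big)\dd\mu+o_\P(1).
\end{equation}

Convolve $(\cdot-z_t)_+$ with a smooth even probability density supported in $[-\eta,\eta]$, where $\eta<1$. This changes the function only on $[z_t-\eta,z_t+\eta]$, and the change has total variation at most $2\eta$. After integration by parts, the right-hand side of \eqref{eq:lin} changes by at most
\[
2\eta\sup_{|z-z_t|\le1}\sqrt N|F(z)-\E F(z)|=\eta\,O_\P(1).
\]
By Lemma~\ref{lem:gauss}, the corresponding value of $\Vs^{1/2}$ changes by $O(\eta)$.

For finitely many points $(t_l,v_l)$, the field $(j,l)\mapsto Z_j^{v_l}$ satisfies \eqref{eq:norm} with respect to the uniform measure, with $\eps_i=1$ and a larger $K$. Lemma~\ref{lem:smooth} therefore yields \eqref{eq:cf} for every linear combination of the smoothed statistics. Letting $\eta\to0$ after $n\to\infty$, we see that the variables \eqref{eq:lin} are jointly asymptotically normal, with the covariance computed for Gaussian fields.

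The correlation of $Z_j^v$ and $Z_{j'}^{v'}$ is $\gamma_n(j,j')r(v,v')$, and $\E[(\zeta-z_t)_+\He_k(\zeta)]=c_k(t)$. Formula \eqref{eq:mehler} and dominated convergence now give the covariance of $\mathbb L$.

\paragraph{Step 3: convergence in $L^1$.}
By \eqref{eq:var}, $L_n(t,v)$ is a convex function of $(\one\{V_i\le v\})_{i\le n}$ with Euclidean Lipschitz constant at most $\|A\|_\op$. A convex $K$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $K^2$ \citep[Theorem 3.17]{BLM13}. Hence $\Var L_n(t,v)\le K^2$. With Step 2 and uniform integrability, this shows that $\E L_n(t,v)\to0$ pointwise.

Measurable processes converge weakly in $L^1$ if their finite-dimensional distributions converge and they are uniformly integrable with respect to the product of $\P$ and Lebesgue measure \citep{CK86}. Therefore $L_n-\E L_n\weak\mathbb L$ in $L^1$. It remains to show that $\iint|\E L_n|\to0$.

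Choose $a=v+\delta s(v)z_t$ in \eqref{eq:var} and apply \eqref{eq:W1} with $b=KN/n$. This gives the one-sided bound $\E L_n\le CN/\sqrt n$, uniformly in $(t,v)$. By \eqref{eq:gini} and \eqref{eq:W1}, uniformly in $v$,
\[
\int_0^1\E C^*(t,v)\dd t=\frac v2+\frac{\delta s(v)}{2\sqrt\pi}\iint\sqrt{1-\gamma_n}\dd\mu\dd\mu+O(N/n).
\]
The double integral is $1+O(1/N)$, because $|\sqrt{1-\gamma}-1+\gamma/2|\le\gamma^2$ and $a_{1,n},a_{2,n}$ are bounded. As $\int_0^1\varphi(z_t)\dd t=1/(2\sqrt\pi)$, we obtain $\iint\E L_n\to0$. Hence
\[
\iint|\E L_n|=2\iint(\E L_n)_+-\iint\E L_n\to0 ,
\]
which completes the proof.\hfill$\Box$

\appendix
\section{Appendix: technical lemmas and their proofs}

We keep the notation of Section~5.1. The first two lemmas use only \eqref{eq:norm}, the moment and independence assumptions on $\eps_i$ and $e_i$, and $1\le N\le n$.

\begin{lemma}\label{lem:gauss}
For $k\ge1$ and $h\in L^2(\mu)$,
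\[
0\le\iint h(x)h(y)\gamma_n(x,y)^k\dd\mu(x)\dd\mu(y)\le\|\gamma_n\|_\op\|h\|^2 .
\]
Moreover, $\Vs$ is a non-negative quadratic form, and
\[
\Vs(g)\le K^2\int\E g_x(\tilde Z_x)^2\dd\mu(x)\le C\sup_x\int g_x(z)^2\dd z .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the pointwise product of $k-1$ independent copies of the field $Z_x/\Gamma(x,x)^{1/2}$. The double integral equals $\E\langle h\Pi,\gamma_n(h\Pi)\rangle$, where $\gamma_n$ acts as a positive operator. Since $\E\|h\Pi\|^2=\|h\|^2$, the first claim follows.

For the second, expand $\Vs(g)$ by \eqref{eq:mehler} and apply the first claim to each term. Then use Parseval's identity and $\|\gamma_n\|_\op\le K^2/N$. The last inequality holds because the densities of the $\tilde Z_x$ are uniformly bounded.
\end{proof}

\begin{lemma}\label{lem:smooth}
Suppose that the derivatives of orders $1,\dots,5$ of all $g_x$ are bounded by $M\ge1$, and let $S=\sqrt N\int(g_x(Z_x)-\E g_x(Z_x))\dd\mu(x)$. Then
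\begin{equation}\label{eq:varS}
\E S^2\le C\sup_x\big(\|g_x'\|_\infty^2+\|g_x''\|_\infty^2\big).
\end{equation}
For every $\Psi$ with $|\Psi'|\le1$ and $|\Psi''|\le1$,
\begin{equation}\label{eq:stein}
\big|\E[S\Psi(S)]-\Vs(g)\E\Psi'(S)\big|\le CM^3(N^{-1/2}+\delta).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_i^*=\eps_i^*e_i^*$ be a copy of $\xi_i$ that is independent of all other variables. For $P:L^2(\mu)\to\R$ write
\[
\Delta_iP=P(Z-\xi_i+\xi_i^*)-P(Z-\xi_i).
\]

\emph{Step 1: a variance bound.} Suppose that $\|\nabla P\|\le\alpha$ and that $\nabla P$ is $\beta$-Lipschitz. Then
\begin{equation}\label{eq:taylor}
|\Delta_iP-\langle\nabla P(Z),\xi_i^*\rangle|\le\beta\|\xi_i^*\|(\|\xi_i^*\|+\|\xi_i\|).
\end{equation}
We have $\sum_i\E\langle\nabla P(Z),\xi_i^*\rangle^2\le\alpha^2\|\Gamma\|_\op$ and $\E\|\xi_i\|^4\le C/n^2$. The Efron--Stein inequality therefore gives
\begin{equation}\label{eq:poinc}
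\Var P(Z)\le\sum_i\E(\Delta_iP)^2\le C(\alpha^2/N+\beta^2/n).
\end{equation}
Regard $S$ as a function of $Z$. Its gradient is $\sqrt Ng'(Z)$, where $g'(Z)$ denotes the function $x\mapsto g_x'(Z_x)$. This proves \eqref{eq:varS}.

\emph{Step 2: a covariance identity.} For $s\in[0,1]$, let $\xi_i^s$ equal $\xi_i$ with probability $s$ and an independent copy of $\xi_i$ otherwise, independently over $i$. Put $Z^s=\sum_i\xi_i^s$ and
\[
\Delta_i^sP=P(Z^s-\xi_i^s+\xi_i^*)-P(Z^s-\xi_i^s).
\]
An expectation $\E[P(Z^s)Q(Z)]$ is affine in each of the $n$ selection probabilities. Differentiating them one at a time gives
\begin{equation}\label{eq:cov}
\frac{\mathrm d}{\mathrm ds}\E[P(Z^s)Q(Z)]=\sum_i\E\Cov_i(\Delta_i^sP,\Delta_iQ),
\end{equation}
where $\Cov_i$ is the covariance with respect to $\xi_i^*$ alone. Note that $Z^1=Z$ and that $Z^0$ is independent of $Z$.

We apply \eqref{eq:cov} to $P=S$ and $Q=\Psi\circ S$. Let $l_i=\langle\nabla S(Z),\xi_i^*\rangle$ and $l_i^\circ=\langle\nabla S(Z-\xi_i),\xi_i^*\rangle$. The differences between $\Delta_iS$, $l_i$ and $l_i^\circ$ are bounded by the right-hand side of \eqref{eq:taylor} with $\beta=M\sqrt N$. Call this bound $R_i$. Then
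\[
\sum_i\E R_i^2\le CM^2\delta^2,\qquad\sum_i\E\big[l_i^2+(l_i^\circ)^2\big]\le CM^2 .
\]
By Taylor's formula and $\sqrt N\|e_i\|\le C\delta$,
\begin{align*}
|\Delta_iQ-\Psi'(S)l_i|&\le2R_i+|l_i^\circ|\big(|l_i^\circ|+|S(Z)-S(Z-\xi_i)|\big)\\
&\le2R_i+CM\delta|l_i^\circ|(|\eps_i^*|+|\eps_i|).
\end{align*}
The variable $l_i^\circ$ is the product of $\eps_i^*$ and a variable independent of $(\eps_i,\eps_i^*)$. Since the fourth moments are bounded, we get $\sum_i\E|\Delta_iQ-\Psi'(S)l_i|^2\le CM^4\delta^2$.

The expansion \eqref{eq:taylor} holds in the same way for $\Delta_i^sS$. Inserting both expansions into \eqref{eq:cov} and using the Cauchy--Schwarz inequality, we find
\begin{equation}\label{eq:kernel}
\E[S\Psi(S)]=\int_0^1\E[\Psi'(S)\Theta_s]\dd s+O(M^3\delta),\qquad\Theta_s=N\langle g'(Z),\Gamma g'(Z^s)\rangle .
\end{equation}

\emph{Step 3: $\Theta_s$ is concentrated.} The pair $(Z,Z^s)$ is a sum of independent centered vectors in $L^2(\mu)\oplus L^2(\mu)$. Its covariance operator has norm at most $2K/N$, and the norms of the summands have fourth moments at most $C/n^2$. So \eqref{eq:poinc} applies to it.

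The gradient of $\Theta_s$ with respect to $Z$ is the pointwise product $Ng''(Z)\cdot\Gamma g'(Z^s)$, and the gradient with respect to $Z^s$ has the same form. Their norms are at most $KM^2$. By \eqref{eq:row}, $\|\Gamma h\|_\infty\le KN^{-1/2}\|h\|$, so both gradients are $CM^2\sqrt N$-Lipschitz. Hence
\begin{equation}\label{eq:conc}
\Var\Theta_s\le CM^4(N^{-1}+\delta^2).
\end{equation}

\emph{Step 4: the mean of $\Theta_s$.} Write $h=g'$. We apply \eqref{eq:cov} to $Q(Z)=h_x(Z_x)$ and $P(Z)=h_y(Z_y)$. Here
\[
\Delta_iQ=h_x'(Z_x)\xi_i^*(x)+r_i(x),\qquad|r_i(x)|\le M|\xi_i^*(x)|\big(|\xi_i^*(x)|+|\xi_i(x)|\big).
\]
Likewise $\Delta_i^sP=h_y'(Z_y^s)\xi_i^*(y)+r_i^s(y)$, and $|\Delta_i^sP|\le M|\xi_i^*(y)|$.

Fix $x$. By Minkowski's inequality, the $L^2(\mu)$-norm of $y\mapsto\E\Cov_i(r_i(x),\Delta_i^sP)$ is at most
\[
M\,\E\big[|r_i(x)|\big(\|\xi_i^*\|+\E\|\xi_i^*\|\big)\big]\le CM^2n^{-1/2}\,\E\xi_i(x)^2 .
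\]
The other error term, $\E\Cov_i(h_x'(Z_x)\xi_i^*(x),r_i^s(y))$, is bounded in the same way with $x$ and $y$ interchanged. Summing over $i$ and integrating \eqref{eq:cov}, we obtain
\begin{equation}\label{eq:two}
\E[h_x(Z_x)h_y(Z_y^s)]=\E h_x(Z_x)\,\E h_y(Z_y)+\Gamma(x,y)\int_0^s\E[h_x'(Z_x)h_y'(Z_y^{s'})]\dd s'+E_s(x,y),
\end{equation}
where $\|E_s\|_{L^2(\mu\otimes\mu)}\le CM^2n^{-1/2}$.

Let $(\tilde Z_x,\tilde Z_y^s)$ be centered normal with the covariance matrix of $(Z_x,Z_y^s)$, whose off-diagonal entry is $s\Gamma(x,y)$. By Gaussian integration by parts, \eqref{eq:two} holds for this pair with $E_s=0$, and
\[
\Vs(g)=N\int_0^1\!\!\iint\Gamma(x,y)\,\E[h_x(\tilde Z_x)h_y(\tilde Z_y^s)]\dd\mu(x)\dd\mu(y)\dd s .
\]
By Lindeberg's replacement argument in $\R^2$ and \eqref{eq:row}, passing to the Gaussian pair changes $\E h_x(Z_x)$ by at most $CM\delta$. It changes the integrand in \eqref{eq:two} by at most $CM^2\delta$.

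Multiplying \eqref{eq:two} by $N\Gamma(x,y)$ and integrating gives $\E\Theta_s$. The three resulting terms differ from their Gaussian counterparts by at most
\[
CN\|\Gamma\|_\op M^2\delta,\qquad CN\|\Gamma\|^2_{L^2(\mu\otimes\mu)}M^2\delta,\qquad CN\|\Gamma\|_{L^2(\mu\otimes\mu)}M^2n^{-1/2}.
\]
By \eqref{eq:norm} and \eqref{eq:row}, each of these is at most $CM^2\delta$. Thus $\int_0^1\E\Theta_s\dd s=\Vs(g)+O(M^2\delta)$. Together with \eqref{eq:kernel} and \eqref{eq:conc}, this proves \eqref{eq:stein}.
\end{proof}

In the last two lemmas we assume (A1)--(A3), $N\to\infty$, and either (a) or (b). Choose a power of two $\omega_1\le N$ such that $\omega_1/\sqrt N\to\infty$ and, in case (a), $\omega_1\delta\to0$. This is possible because (a) means $\sqrt N\delta\to0$.

\begin{lemma}\label{lem:cf}
For every $c_0>0$ there is $c>0$ such that the following holds for large $n$. If $x_1,\dots,x_4\in\Xc$ and $\theta\in\R^4$ satisfy $|\theta|\le8\omega_1$ and $\Var(\sum_j\theta_jZ_{x_j})\ge c_0|\theta|^2$, then
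\[
\Big|\E\exp\Big(\ii\sum_j\theta_jZ_{x_j}\Big)\Big|\le e^{-c|\theta|^2}+N^{-3}.
\]
\end{lemma}

\begin{proof}
In case (a), let $\eta_i=\sum_j\theta_j\xi_i(x_j)$. Symmetrization gives $|\E e^{\ii\eta_i}|^2\le1-\E\eta_i^2+\frac43\E|\eta_i|^3$. By \eqref{eq:row}, the product over $i$ is at most $\exp(-c_0|\theta|^2+C\delta|\theta|^3)$. The claim follows since $\delta|\theta|\le8\delta\omega_1\to0$.

In case (b), Cram\'er's condition implies $|\E e^{\ii a\eps_1}|\le\exp(-c\min\{a^2,1\})$ for all real $a$. The numbers $\alpha_i=\sum_j\theta_je_i(x_j)$ satisfy $|\alpha_i|\le2K\delta|\theta|$ and $\sum_i\alpha_i^2\ge c_0|\theta|^2$. Therefore
\[
\sum_i\min\{\alpha_i^2,1\}\ge c_0\min\{|\theta|^2,(2K\delta)^{-2}\}.
\]
The claim follows since $\delta^{-2}\ge(\log n)^{70}$.
\end{proof}

\begin{lemma}\label{lem:high}
We have $\E\|F-F^{\omega_0}\|_\infty=o(N^{-1/2})$.
\end{lemma}

\begin{proof}
Write $B_x=m_x+Z_x$. Call two points $x,y$ \emph{close} if $|\Gamma(x,y)|>1/(24K)$. By \eqref{eq:row} and Chebyshev's inequality,
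\begin{equation}\label{eq:close}
\mu\{y:y\text{ is close to }x\}\le C/N\qquad\text{for every }x .
\end{equation}
If $x$ and $y$ are not close, then $\Var(B_x-B_y)\ge1/K$, and Lemma~\ref{lem:cf} gives
\begin{equation}\label{eq:pair}
|\E e^{\ii\tau(B_x-B_y)}|\le e^{-c\tau^2}+N^{-3},\qquad|\tau|\le2\omega_1 .
\end{equation}
Esseen's concentration inequality \citep[Chapter 1]{P95} states that every random variable $\eta$ satisfies $\sup_a\P(|\eta-a|\le1/\omega)\le C\omega^{-1}\int_{-\omega}^\omega|\E e^{\ii\tau\eta}|\dd\tau$. For points that are not close and $\omega\le\omega_1$, summing over intervals of length $1/\omega$ therefore yields
\begin{equation}\label{eq:anti}
\E(1+\omega|B_x-B_y|)^{-2}\le C/\omega .
\end{equation}

\emph{Step 1: one frequency band.} The function $\psi(z)=\chi(2z)-\chi(z)$ is a Schwartz function, and its Fourier transform $\hat\psi$ is supported in $\{1\le|u|\le4\}$. For $\omega_0\le\omega\le\omega_1/2$ put
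\[
D(t)=F^{2\omega}(t)-F^\omega(t)=\int\psi(\omega(t-B_x))\dd\mu(x).
\]
Then $\E\int D^4\dd t$ is the integral, with respect to $\mu^{\otimes4}$, of
\[
\Lambda(x_1,\dots,x_4)=\E\int\prod_{j=1}^4\psi(\omega(t-B_{x_j}))\dd t .
\]
We distinguish three kinds of quadruples.

Suppose first that one point, say $x_1$, is not close to any of the others. With $u_4=-u_1-u_2-u_3$,
\[
\Lambda=\frac1{(2\pi)^3\omega}\int\prod_{j=1}^4\hat\psi(u_j)\ \E\exp\Big(-\ii\omega\sum_ju_jB_{x_j}\Big)\dd u_1\dd u_2\dd u_3 .
\]
On the support of the integrand we have $1\le|u_j|\le4$, and so
\[
\Big|\Cov\Big(\sum_ju_jZ_{x_j},Z_{x_1}\Big)\Big|\ge\frac1K-\frac{12}{24K}=\frac1{2K}.
\]
Hence $\Var(\sum_ju_jZ_{x_j})\ge1/(4K^3)$. Lemma~\ref{lem:cf} and $\omega\ge\log N$ give $|\Lambda|\le C\omega^{-1}N^{-3}$.

Suppose next that every point is close to another one, but some pair $x_j,x_l$ is not close. The closeness graph on the four indices then has at least two edges. By \eqref{eq:close}, such quadruples have measure at most $C/N^2$. Bounding the other two factors by $\|\psi\|_\infty$ and using \eqref{eq:anti}, we get
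\[
|\Lambda|\le C\omega^{-1}\E(1+\omega|B_{x_j}-B_{x_l}|)^{-2}\le C\omega^{-2}.
\]

Finally, the quadruples in which all pairs are close have measure at most $C/N^3$, and always $|\Lambda|\le C/\omega$.

Since $\omega\le N$, the three cases together give $\E\int D^4\dd t\le CN^{-2}\omega^{-2}$. The Fourier transform of $D$ is supported in $[-4\omega,4\omega]$, so $D=D*\kappa_{4\omega}$. H\"older's inequality then gives $\|D\|_\infty^4\le C\omega\int D^4\dd t$. Therefore $\E\|D\|_\infty\le CN^{-1/2}\omega^{-1/4}$. Summing over dyadic $\omega$, we obtain
\begin{equation}\label{eq:bands}
\E\|F^{\omega_1}-F^{\omega_0}\|_\infty\le CN^{-1/2}\omega_0^{-1/4}.
\end{equation}

\emph{Step 2: frequencies above $\omega_1$.} Let $\nu$ be the Fej\'er probability density whose Fourier transform is supported in $[-\omega_1,\omega_1]$. Since $F$ is a distribution function and $F^{\omega_0}$ has limits $0$ and $1$, the smoothing lemma \citep[Section XVI.3, Lemma 1]{Fe71} gives
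\[
\|F-F^{\omega_0}\|_\infty\le2\|(F-F^{\omega_0})*\nu\|_\infty+\frac{24}{\pi\omega_1}\|(F^{\omega_0})'\|_\infty .
\]
We have $F*\nu=F^{\omega_1}*\nu$, so the first term is controlled by \eqref{eq:bands}.

For the second term, \eqref{eq:close} and \eqref{eq:pair} give $\E|\int e^{\ii\tau B_x}\dd\mu|^2\le e^{-c\tau^2}+C/N$ for $|\tau|\le2\omega_0$. By Fourier inversion,
\[
\E\|(F^{\omega_0})'\|_\infty\le C\int_{|\tau|\le2\omega_0}\E\Big|\int e^{\ii\tau B_x}\dd\mu(x)\Big|\dd\tau\le C(1+\omega_0N^{-1/2})\le C .
\]
Altogether, $\E\|F-F^{\omega_0}\|_\infty\le CN^{-1/2}\omega_0^{-1/4}+C/\omega_1=o(N^{-1/2})$.
\end{proof}

\end{document}
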